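# A sharp threshold for the sufficiency of generalized moments in light-tailed mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many sample moments carry all the information in a non-parametric mixture model. The components belong to a continuous natural exponential family on $R^d$ with regular, lighter than exponential tails, and the mixing distribution is arbitrary on a known compact set. The threshold $N_n$ is, to first order, the number of eigenvalues of the integral operator of Huang and Marriott that exceed $1/n$. For normal components with known variance, it is $(\log n/\log\log n)^d/d!$. With $(1+\epsilon)N_n$ power moments or eigenfunction moments, the sample moments are asymptotically sufficient in the sense of Le Cam. Moreover, the densities fitted by a two-step method of moments and by non-parametric maximum likelihood differ by $o_P(n^{-1/2})$ in total variation. Both statements are uniform in the mixing distribution. With $(1-\epsilon)N_n$ moments from any regular system, the deficiency tends to one. For Poisson mixtures with means in a compact subinterval of $(0,\infty)$, we obtain the sufficiency threshold for power moments.

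**Keywords** Moments · Mixture models · Asymptotic sufficiency · Non-parametric maximum likelihood · Le Cam deficiency

## 1 Introduction

Mixture models were first fitted by matching moments (Pearson 1894) and are now usually fitted by maximizing the likelihood. We ask what the older method loses. Let $X_1,\dots,X_n$ be a random sample from $P_Q=f_Q\mu$, where

$$f_Q(x):=\int_\Theta f(x;\theta)\,\mathrm dQ(\theta),\qquad f(x;\theta)=\exp(\theta^{\mathrm T}x-A(\theta)).\tag{1}$$

Here $\mu$ is a known probability measure on $R^d$, the dimension $d$ is fixed, and $\Theta$ is a known compact set with nonempty interior. The mixing distribution $Q$ is any probability measure on $\Theta$.

*Example 1* When $\mu=N(0,I_d)$, model (1) consists of all mixtures of $N(\theta,I_d)$ with $\theta\in\Theta$. It includes continuous mixtures, as well as finite mixtures whose components nearly coincide or have very small weights.

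*Example 2* When $\mu$ is a Poisson distribution and $\Theta$ is an interval, model (1) consists of all Poisson mixtures with means in an interval $[\theta_-,\theta_+]\subset(0,\infty)$.

Huang and Marriott (2016) approximate a univariate mixture by a model indexed by finitely many generalized moments of $Q$. They suggest that the accuracy of this approximation should govern the efficiency of the method of moments, and they leave the connection open. They also observe a geometric resemblance between their moment space and the non-parametric maximum likelihood estimator (MLE).

Moment estimators of finite mixtures are studied in Lindsay (1989), and projection on the moment space attains optimal rates for univariate normal mixtures; see Wu and Yang (2020). Estimators based on generalized moments are developed in Huang (2015). In regular parametric models, an optimally weighted moment estimator is efficient when the moments span the score; see Carrasco and Florens (2014). Likelihood and moment matching are also related when the signal-to-noise ratio tends to zero; see Katsevich and Bandeira (2023).

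For the non-parametric MLE, rates of convergence can be found in Ghosal and van der Vaart (2001), Chen and Wu (2026) and Zhang (2026). Its behaviour depends strongly on $Q$. In Examples 1 and 2 with $d=1$, the likelihood ratio statistic converges if $Q$ has finite support and diverges otherwise; see Azaïs et al. (2009) and Zhang and Volgushev (2025). We therefore use a notion of efficiency that is uniform in $Q$ and does not refer to a particular loss; see Le Cam (1964).

**Definition 1** Let $t=(t_1,\dots,t_r)^{\mathrm T}$ be a vector of functions on $R^d$, possibly depending on $n$, and let $\bar t=n^{-1}\sum_it(X_i)$. The *deficiency* of $t$ is

$$\Delta_n(t):=\inf_K\sup_Q\mathrm{TV}\big(K\mathcal L_Q(\bar t),\,P_Q^n\big)\in[0,1],$$

where $\mathcal L_Q(\bar t)$ is the law of $\bar t$, TV is total variation distance, and $K$ ranges over Markov kernels. The sample moments $\bar t$ are *asymptotically sufficient* if $\Delta_n(t)\to0$.

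In that case, every procedure based on the sample can be imitated from $\bar t$ alone, with a uniformly vanishing change in risk for losses in $[0,1]$. Under the tail condition of Sect. 2, which covers Example 1, we prove three results about an explicit threshold $N_n$.

Firstly, with $(1+\epsilon)N_n$ power moments or eigenfunction moments, the quadratic criterion of the method of moments reproduces the deviance near its minimum. The two fitted densities then differ by $o_P(n^{-1/2})$.

Secondly, these moments are asymptotically sufficient, and the mixture experiment is asymptotically equivalent to observing a point of the moment space with normal noise. The classical equivalence theorem of Nussbaum (1996), in comparison, concerns smooth densities bounded away from zero on an interval.

Lastly, every regular system of $(1-\epsilon)N_n$ generalized moments has deficiency tending to one. For the two systems above, the minimax squared Hellinger risk below the threshold equals the approximation error of Huang and Marriott up to a factor $n^{o(1)}$.

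Section 2 introduces the systems of moments. Sections 3 and 4 treat the two sides of the threshold. Section 5 returns to the examples, and Sect. 6 discusses the scope of the results.

## 2 Systems of generalized moments

Write $U_B$ for the uniform distribution on a set $B$. The following condition is assumed throughout, except in Theorem 4.

**Condition A** There are $\kappa\in[0,1)$ and $C_0\ge1$ such that, for every integer $k\ge1$:

- (A1) $\int|x|^k\,\mathrm d\mu\le(C_0k^\kappa)^k$;
- (A2) $\mu\ge e^{-C_0k}U_{B_k}$ for some axis-parallel cube $B_k\subset\{|x|\le C_0k^\kappa\}$ of side $k^\kappa/C_0$.

Suppose that $\mu$ has a Lebesgue density $h$ with $C^{-1}|x|^\alpha-C\le-\log h(x)\le C|x|^\alpha+C$, where $\alpha>1$. Then Condition A holds with $\kappa=1/\alpha$. It holds with $\kappa=0$ when $\mu$ has bounded support and a density bounded below on some open set. Define

$$k_n:=\frac{\log n}{2(1-\kappa)\log\log n},\qquad N_n:=\frac{k_n^d}{d!},\qquad\rho:=k_n^\kappa.\tag{2}$$

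Given $t$, put $u(\theta)=\int t(x)f(x;\theta)\,\mathrm d\mu(x)$. The generalized moments of $Q$ are $m(Q)=\int u\,\mathrm dQ$, and the set of their possible values is the moment space $\mathcal K_r$. Under $P_Q$, the vector $t(X)$ has mean $m(Q)$. Its covariance matrix is denoted by $\Sigma(Q)$.

### 2.1 The two standard systems

The *power system* consists of the first $r$ nonconstant monomials $(x/\rho)^\beta$, listed in order of nondecreasing degree. The scaling by $\rho$ does not affect the information in $\bar t$.

For a signed measure $\nu$ on $\Theta$, define $f_\nu$ as in (1), and write $f_\psi$ when $\mathrm d\nu=\psi\,\mathrm d\theta$. Let $f_0=f_{U_\Theta}$, and consider the Hilbert–Schmidt operator

$$F:L^2(\Theta)\to L^2(f_0\mu),\qquad F\psi=f_\psi/f_0.$$

Let $\lambda_0\ge\lambda_1\ge\cdots$ be the positive eigenvalues of $FF^*$, with orthonormal eigenfunctions $\gamma_0\equiv1,\gamma_1,\dots$. Thus $\gamma_i=\lambda_i^{-1/2}F\phi_i$ for orthonormal $\phi_i\in L^2(\Theta)$. Up to conjugation by $f_0^{1/2}$, the operator $FF^*$ is that of Huang and Marriott (2016, Sect. 3.1). The *eigenfunction system* is $t=(\gamma_1,\dots,\gamma_r)^{\mathrm T}$. We call these two systems *standard*.

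### 2.2 The size of the approximation error

Let $e_r(Q)$ be the squared distance in $L^2(f_0\mu)$ from $f_Q/f_0$ to the span of $\gamma_0,\dots,\gamma_r$, and let $e_r=\sup_Qe_r(Q)$.

**Proposition 1** *If $r\sim c^dN_n$ with $c>0$, then $\lambda_r=n^{-c+o(1)}$ and $e_r=n^{-c+o(1)}$. In particular, $\#\{i:\lambda_i>1/n\}\sim N_n$.*

*Proof* See the Appendix.

### 2.3 Regular systems

A lower bound on the number of moments needs some restriction on $t$, because the digits of a single sample mean can store an arbitrarily fine histogram. Let $B=B_{\lceil k_n\rceil}$, and let $B'$ be the concentric cube of half the side.

**Definition 2** A sequence of systems $t$ is *regular* if:

- (R1) $r\le n^{o(1)}$ and $\sup_Q\int|t|^4\,\mathrm dP_Q\le n^{o(1)}$;
- (R2) $t$ and its first two derivatives are continuous and bounded by $n^{o(1)}$ on $B$;
- (R3) the covariance matrix of $t$ under $U_{B'}$ has smallest eigenvalue at least $n^{-o(1)}$.

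**Proposition 2** *Both standard systems are regular when $r\sim c^dN_n$ with $c>0$.*

**Proposition 3** *For every regular system,*

$$\sup_Q\mathrm{TV}\big(\mathcal L_Q(\bar t),\,N(m(Q),\Sigma(Q)/n)\big)\le n^{-1/2+o(1)}.$$

*Proof* See the Appendix for both propositions.

## 3 Efficiency above the threshold

### 3.1 The moment estimator and the non-parametric MLE

We use the two-step weighting of Hansen (1982). Let $\tilde Q$ be a measurably chosen minimizer of $|\bar t-m(G)|$ over the mixing distributions $G$ on $\Theta$, and put

$$W(G):=n\,(\bar t-m(G))^{\mathrm T}\,\Sigma(\tilde Q)^{-1}\,(\bar t-m(G)).\tag{3}$$

Let $\hat Q_{\mathrm{MM}}$ be any minimizer of $W$. Each step minimizes a convex quadratic function over $\mathcal K_r$ and uses the data only through $\bar t$.

Let $\hat Q_{\mathrm{ML}}$ be any maximizer of $\ell(G)=\sum_i\log f_G(X_i)$ over the same set of mixing distributions. The two deviances are

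$$D_{\mathrm{MM}}(G):=W(G)-\min W,\qquad D_{\mathrm{ML}}(G):=2\{\max\ell-\ell(G)\}.$$

**Theorem 1** *Assume Condition A, and let $t$ be a standard system with $r\sim c^dN_n$, where $c>1$. Fix $a>0$. With $P_Q^n$-probability tending to one uniformly in $Q$,*

$$|D_{\mathrm{ML}}(G)-D_{\mathrm{MM}}(G)|\le\frac{1+D_{\mathrm{MM}}(G)}{(\log n)^a}\tag{4}$$

*for all $G$ with $\min\{D_{\mathrm{ML}}(G),D_{\mathrm{MM}}(G)\}<n^{1/4}$, and*

$$\int\frac{(f_{\hat Q_{\mathrm{MM}}}-f_{\hat Q_{\mathrm{ML}}})^2}{f_Q}\,\mathrm d\mu\le\frac1{n(\log n)^a}.\tag{5}$$

*Proof* See the Appendix.

By the Cauchy–Schwarz inequality, (5) implies that the fitted distributions differ by $o_P(n^{-1/2})$ in total variation.

The main step is to show that the span of the moments nearly contains every score $(f_G-f_Q)/f_Q$. The numerator is close to a polynomial of degree slightly above $k_n$, so the difficulty lies in the factor $1/f_Q$. Over the relevant region, this factor varies by as much as $e^{C\rho}$, and it can have complex poles nearby. Direct Chebyshev approximation gives a degree of order $\rho^2$, which for normal components is already of order $k_n$. Lemma 2 achieves relative error $\epsilon$ with degree $O(\rho\log(\rho/\epsilon))$.

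### 3.2 Sufficiency and the normal experiment

**Theorem 2** *Assume Condition A. If $t$ is a standard system with $\liminf r/N_n>1$, then $\Delta_n(t)\to0$. If $r\sim c^dN_n$ with $c>1$, then the Le Cam distance between the experiments*

$$\{P_Q^n\}_Q\quad\text{and}\quad\{N(m(Q),\Sigma(Q)/n)\}_Q,$$

*both indexed by all mixing distributions on $\Theta$, tends to zero.*

*Proof* See the Appendix.

## 4 Loss of information below the threshold

Let $H^2(f,g)=\int(\sqrt f-\sqrt g)^2\,\mathrm d\mu$, and define

$$R_n(t):=\inf_{\hat f}\sup_QE_QH^2(\hat f,f_Q),$$

where $\hat f$ ranges over the density estimators that depend only on $\bar t$.

**Theorem 3** *Assume Condition A, and let $0<c<1$. For every regular system with $\limsup r/N_n\le c^d$,*

$$\Delta_n(t)\to1\qquad\text{and}\qquad R_n(t)\ge n^{-c+o(1)}.$$

*For a standard system with $r\sim c^dN_n$, we have $R_n(t)=n^{-c+o(1)}=n^{o(1)}e_r$, and $f_{\tilde Q}$ attains this rate.*

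*Proof* See the Appendix.

The whole sample permits a risk of at most $n^{-1+o(1)}$; see (14). Discarding a fixed fraction of the $N_n$ moments therefore costs a power of $n$, and no other regular choice of generalized moments avoids this cost.

## 5 Examples

### 5.1 Normal mixtures

*Example 1 (continued)* Here $\kappa=1/2$ and $k_n=\log n/\log\log n$. Let $t$ consist of all nonconstant monomials of degree at most $ck_n$. Then

$$\Delta_n(t)\longrightarrow\begin{cases}1,&0<c<1,\\0,&c>1.\end{cases}$$

The critical degree is the same for every $d$ and $\Theta$. When $\Theta$ is an interval, minimizing (3) is a weighted version of the semidefinite projection of Wu and Yang (2020). For $c>1$, Theorem 1 shows that this projection reproduces the non-parametric MLE to accuracy $o_P(n^{-1/2})$.

### 5.2 Poisson mixtures

*Example 2 (continued)* Condition A fails for the Poisson family. A separate argument gives the sufficiency threshold for power moments.

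**Theorem 4** *Consider Poisson mixtures with means in $[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+<\infty$. Let $t=(x,\dots,x^r)^{\mathrm T}$ with $r\sim c\log n/\log\log n$. Then $\Delta_n(t)\to0$ if $c>1$, and $\Delta_n(t)\to1$ if $0<c<1$.*

*Proof* See the Appendix.

## 6 Discussion and conclusion

*Approximation and efficiency* Under Condition A, the connection suggested by Huang and Marriott (2016) holds. To first order in the number of moments, the standard systems become sufficient when their approximation error falls below $1/n$. Before that point, the approximation error determines the exponent of the risk.

*Finite samples* The results are asymptotic. The factors $n^{o(1)}$ include terms $\exp(C\log n/\log\log n)$, so (2) should not be used directly to choose $r$ in a moderate sample.

*Other models* The proofs do not cover exponential tails, as in the gamma and negative binomial families, an unknown normal variance, or an unbounded $\Theta$. For Poisson mixtures, we have not proved an analogue of Theorem 1.

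## Appendix A

Throughout, $n$ is large. The constants $C$ and the $o(1)$ terms may depend on $\mu$, $\Theta$, the sequence of systems, and the exponents and norms fixed in a statement. They never depend on a mixing distribution.

### A.1 Polynomials and mixtures

Let $b=\max(1,\max_\Theta|\theta|)$. By (A1), $\int e^{s|x|}\,\mathrm d\mu<\infty$ for every $s$. Also,

$$C^{-1}e^{-b|x|}\le f_Q(x)\le Ce^{b|x|}.\tag{6}$$

We call the following norms *admissible*:

- the norms of $L^q(e^{s|x|}\mu)$, for fixed $q\in\{1,2,4\}$ and $s\in R$;
- the norm of $L^1(U_{B'})$;
- the norm of $C^2(B)$.

By (6), the $L^q(P_Q)$ norm of $g$, or of $g/f_G$, is bounded above and below by constant multiples of admissible norms of $g$.

Let $\mathcal P_k$ be the space of polynomials of degree at most $k$. If $k\sim ck_n$, then $\dim\mathcal P_k\sim c^dN_n$ and $k^{(1-\kappa)k}=n^{c/2+o(1)}$, while $e^{Ck_n}=n^{o(1)}$. For $p=\sum p_\beta(x/\rho)^\beta$, write $[p]=\sum|p_\beta|$. The total variation norm of a signed measure is $\|\nu\|_1$.

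Expansion in Legendre polynomials shows that, for an axis-parallel cube $S$,

$$\sum_{|\beta|\le k}|a_\beta|\le C^{k+1}\int\Big|\sum_{|\beta|\le k}a_\beta y^\beta\Big|\,\mathrm dU_S(y).\tag{7}$$

The constant is uniform over cubes that lie in a bounded set and have sides bounded below.

**Lemma 1** *Fix $c,M>0$ and admissible norms $\|\cdot\|$ and $\|\cdot\|'$. Let $k=\lfloor ck_n\rfloor$, and let $T_k$ denote the Taylor polynomial of degree $k$ at the origin.*

(i) *For $p\in\mathcal P_k$, we have $e^{-Ck_n}[p]\le\|p\|\le e^{Ck_n}[p]$.*

(ii) *We have*

$$\sum_{|\beta|>k}\frac{b^{|\beta|}\|x^\beta\|}{\beta!}\le n^{-c/2+o(1)},\tag{8}$$

*and hence $\|f_\nu-T_kf_\nu\|\le n^{-c/2+o(1)}\|\nu\|_1$.*

(iii) *We have $\|f_\nu\|'\le n^{o(1)}\|f_\nu\|+n^{-M}\|\nu\|_1$.*

(iv) *There is a linear map $p\mapsto\psi_p$ from $\mathcal P_k$ to $L^2(\Theta)$, not depending on the chosen norm, such that $\|\psi_p\|_2\le n^{c/2+o(1)}[p]$ and $\|f_{\psi_p}-p\|\le n^{-M}[p]$.*

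*Proof* (i) For $l=O(k_n)$, condition (A1) and the Cauchy–Schwarz and Minkowski inequalities give

$$\|(1+|x|/\rho)^l\|_{L^q(e^{s|x|}\mu)}\le e^{Ck_n}.\tag{9}$$

This proves the upper bound for the weighted norms. For the other two norms, use $|x|\le C\rho$ on $B$. Conversely, (7) in the variable $x/\rho$ gives $[p]\le e^{Ck_n}\|p\|_{L^1(U_{B'})}$. The remaining lower bounds follow, since $e^{s|x|}\mu\ge e^{-Ck_n}U_{B'}$ by (A2).

(ii) For $|\beta|=j>k$, every admissible norm satisfies $\|x^\beta\|\le(Cj^\kappa)^j$. Since $\sum_{|\beta|=j}1/\beta!=d^j/j!$, the sum in (8) is at most

$$\sum_{j>k}(Cj^{\kappa-1})^j\le2(Ck^{\kappa-1})^k=n^{-c/2+o(1)}.$$

The coefficient of $x^\beta/\beta!$ in $f_\nu$ is $\int\theta^\beta e^{-A(\theta)}\,\mathrm d\nu$, which is bounded by $Cb^{|\beta|}\|\nu\|_1$.

(iii) Apply (i) to the Taylor polynomial of degree $\lfloor(2M+1)k_n\rfloor$, and (ii) to the remainder.

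(iv) Fix an axis-parallel cube $\Theta_0\subset\Theta$. Given $l=O(k_n)$ and numbers $a_\beta$, there is a unique $g\in\mathcal P_l$ with $\int_{\Theta_0}\theta^\beta g\,\mathrm d\theta=a_\beta$ for $|\beta|\le l$. Expand $g$ in an orthonormal basis of $\mathcal P_l\subset L^2(\Theta_0)$, and apply (7) to the basis polynomials. For $\psi=e^Ag1_{\Theta_0}$, we obtain

$$T_lf_\psi=\sum_{|\beta|\le l}a_\beta\frac{x^\beta}{\beta!},\qquad\|\psi\|_2\le e^{Ck_n}\max_\beta|a_\beta|.\tag{10}$$

Take $l=\lfloor(c+2M+1)k_n\rfloor$ and $a_\beta=\beta!\rho^{-|\beta|}p_\beta$, with $p_\beta=0$ for $|\beta|>k$. Then $T_lf_\psi=p$ and $|a_\beta|\le(k/\rho)^k[p]=n^{c/2+o(1)}[p]$. Part (ii), with degree $l$, bounds $f_\psi-p$. □

### A.2 Proof of Proposition 1

Let $0<c_1<c$ and $k=\lfloor c_1k_n\rfloor$. The operator $\psi\mapsto(T_kf_\psi)/f_0$ has rank at most $r$. By Lemma 1(ii), it is within $n^{-c_1/2+o(1)}$ of $F$ in operator norm. Hence $\lambda_r\le n^{-c_1+o(1)}$.

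Next let $c_2>c$ and $k=\lfloor c_2k_n\rfloor$. For $p\in\mathcal P_k$, Lemma 1(i) and (iv) give

$$\|F\psi_p\|_{L^2(f_0\mu)}\ge n^{-o(1)}[p]\ge n^{-c_2/2-o(1)}\|\psi_p\|_2.$$

The functions $\psi_p$ therefore form a space of dimension $\dim\mathcal P_k>r$, and the min–max principle yields $\lambda_r\ge n^{-c_2-o(1)}$. Letting $c_1,c_2\to c$ proves the assertions about the eigenvalues.

Since $\int_\Theta e_r(\delta_\theta)\,\mathrm d\theta=\sum_{i>r}\lambda_i\ge\lambda_{r+1}$, we have $e_r\ge n^{-c+o(1)}$. For the upper bound, use (10) with $l=\lfloor(c+1)k_n\rfloor$ and $a_\beta=\int\theta^\beta e^{-A}\,\mathrm dQ$. Then $\|\psi\|_2\le n^{o(1)}$. By Lemma 1(ii), $f_Q/f_0$ is within $n^{-(c+1)/2+o(1)}$ of $F\psi$. The latter is within $\lambda_r^{1/2}\|\psi\|_2$ of the span of $\gamma_0,\dots,\gamma_r$. □

### A.3 Proof of Proposition 2

For the power system, apply Lemma 1(i) to the polynomials $v_0+v^{\mathrm T}t$.

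For the eigenfunction system, let $g=v_0+v^{\mathrm T}t$ with $v_0^2+|v|^2=1$. Then $g=f_\psi/f_0$, where $\|\psi\|_2\le\lambda_r^{-1/2}=n^{c/2+o(1)}$ and $\int f_\psi^2/f_0\,\mathrm d\mu=1$. Apply Lemma 1(iii) in both directions with $M>c$. It follows that each admissible norm of $f_\psi$ lies between $n^{-o(1)}$ and $n^{o(1)}$.

The functions $f_0$ and $1/f_0$, and their first two derivatives, are bounded by $Ce^{b|x|}$. This is $n^{o(1)}$ on $B$. Thus the $L^4(P_Q)$ and $C^2(B)$ norms of $g$ are at most $n^{o(1)}$, and its $L^2(U_{B'})$ norm is at least $n^{-o(1)}$. These bounds give (R1)–(R3). □

We also record that (A2), (6) and (R3) imply, for every regular system,

$$P_Q\ge n^{-o(1)}U_B,\qquad\Sigma(Q)\ge n^{-o(1)}I_r.\tag{11}$$

### A.4 Proof of Proposition 3

We split off a smooth component and integrate by parts, as in Bally and Caramellino (2016). We then use Lindeberg's replacement argument.

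Rescale $B$ to $[-1,1]^d$, which changes the bounds in (R2) by factors $n^{o(1)}$. Fix a density $\chi$ that is positive on $[-1/2,1/2]^d$ and is the square of a smooth function supported in $(-1,1)^d$. It has finite Fisher information. By (11), $P_Q\ge\omega\chi(y)\,\mathrm dy$ with $\omega=n^{-o(1)}$.

Let $N=\lfloor\omega n/12\rfloor$, let $Y_1,\dots,Y_N$ be independent with density $\chi$, and put $S=\sum_it(Y_i)$. Let $J_i$ be the $r\times d$ Jacobian of $t$ at $Y_i$, and put $\Gamma=N^{-1}\sum_iJ_iJ_i^{\mathrm T}$. The Poincaré inequality on $B'$ and (R3) give $E\Gamma\ge\eta I_r$ with $\eta=n^{-o(1)}$.

Choose a fixed smooth $\zeta_0$ with values in $[0,1]$, equal to one on $[0,1/16]$ and zero on $[1/5,\infty)$. Put $\zeta=\zeta_0(\|\Gamma-E\Gamma\|_{\mathrm F}^2/\eta^2)$, where the norm is the Frobenius norm. Hoeffding's inequality gives $E(1-\zeta)\le n^{-3}$, and $\Gamma\ge\eta I_r/2$ on the support of $\zeta$.

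Let $v$ be the $j$th column of $\zeta\Gamma^{-1}$, taken to be zero where $\zeta=0$. Then $|v|\le n^{o(1)}$ and $\|\partial v/\partial Y_i\|\le n^{o(1)}/N$. For smooth bounded $\varphi$,

$$\zeta\,\partial_j\varphi(S)=N^{-1}\sum_i(J_i^{\mathrm T}v)^{\mathrm T}\nabla_{Y_i}\varphi(S).$$

Integration by parts gives

$$E\,\zeta\,\partial_j\varphi(S)=-E\,\varphi(S)\Big\{\frac{v^{\mathrm T}}N\sum_ih(Y_i)+\frac1N\sum_i\operatorname{tr}\Big(J_i^{\mathrm T}\frac{\partial v}{\partial Y_i}\Big)\Big\},$$

where $h_l=\operatorname{div}(\chi\nabla t_l)/\chi$. The vectors $h(Y_i)$ are independent, with mean zero and second moment at most $n^{o(1)}$. Hence the measure $\pi(\cdot)=E[\zeta1\{S\in\cdot\}]$ satisfies

$$\Big|\int\partial_j\varphi\,\mathrm d\pi\Big|\le n^{-1/2+o(1)}\|\varphi\|_\infty.$$

Applying this three times, the third derivatives of $\pi*\pi*\pi$ have total variation at most $n^{-3/2+o(1)}$.

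Now replace the summands $t(X_i)$, one at a time, by independent normal vectors with the same mean and covariance. We claim that at each step, apart from mass $n^{-2}$, the law of the sum of the other $n-1$ terms has third derivatives of total variation at most $n^{-3/2+o(1)}$. If at least half of these terms are normal, this follows from (11). Otherwise, write $P_Q$ as a mixture that gives weight $\omega$ to $\chi$. Except with probability $n^{-3}$, at least $3N$ terms come from $\chi$, and the bound for $\pi*\pi*\pi$ applies.

For smooth compactly supported $\varphi$ with $|\varphi|\le1$, Taylor expansion and (R1) now show that each replacement changes the expectation of $\varphi$ by at most $n^{-3/2+o(1)}$. Summing over the $n$ replacements proves the result. □

### A.5 Approximation of the scores

The next lemma is related to the fast decreasing polynomials of Ivanov and Totik (1990). Its proof uses the usual dyadic decomposition of a Lipschitz function.

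**Lemma 2** *Let $w=1$ or $w=f_0$. For every $Q$, $R\ge2$ and $0<\epsilon<1/2$, there is a polynomial $q$ of degree at most $CR\log(R/\epsilon)$ such that $|qf_Q/w-1|\le\epsilon$ on $[-R,R]^d$.*

*Proof* For $z=x+iy$ with $|y|\le1/b$, we have $\operatorname{Re}f_Q(z)\ge f_Q(x)/2$ and $|\nabla f_Q(z)|\le bf_Q(x)$. The same holds for $w$. Thus $g=\log(f_Q/w)$ is holomorphic on this tube, with $|\nabla g|\le4b$.

Choose $J$ with $R\le2^J<2R$. Put $g_0=g$ and $g_{J+1}\equiv g(0)$. For $1\le j\le J$, let $g_j=g*\varphi_{2^j}$, where $\varphi_\sigma$ is the $N(0,\sigma^2I_d)$ density. These convolutions are entire. We have $\int\varphi_\sigma(z-v)\,\mathrm dv=1$ and

$$|\varphi_\sigma(z-v)|=e^{|y|^2/(2\sigma^2)}\varphi_\sigma(x-v).$$

Since $g$ is Lipschitz, it follows that $|g_j(z)-g(x)|\le C2^j$ whenever $|y|\le2^j/b$ and $0\le j\le J$.

Let $\mathcal E_j$ be the product of $d$ filled ellipses with foci $\pm R$ and semi-minor axis $2^j/(b\sqrt d)$. For $0\le j\le J$, the function $h_j=g_j-g_{j+1}$ is holomorphic on $\mathcal E_j$, and $|h_j|\le C2^j$ there. For $j=J$, this also uses $|g(x)-g(0)|\le CR$.

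By Cauchy's estimate, the Chebyshev coefficient of index $\beta$ of $e^{-h_j}$ on $[-R,R]^d$ is bounded by

$$2^de^{C2^j}\{1+2^j/(b\sqrt d\,R)\}^{-|\beta|}.$$

On the real cube, $e^{-h_j}\ge e^{-C2^j}$. Truncation at total degree $l_j$ therefore gives a polynomial $q_j$ with relative error at most

$$CR^d\exp\{C2^j-l_j2^j/(CR)\}.$$

This is at most $\epsilon/\{2(J+1)\}$ for some $l_j\le CR\{1+2^{-j}\log(R/\epsilon)\}$. Since $g=g(0)+\sum_jh_j$, the product $q=e^{-g(0)}\prod_jq_j$ approximates $e^{-g}$ with relative error at most $\epsilon$. Its degree is at most $\sum_jl_j\le CR\log(R/\epsilon)$. □

Write $\|\cdot\|_Q$ for the norm of $L^2(P_Q)$, and $\Pi$ for the orthogonal projection in that space on the span of $1,t_1,\dots,t_r$. Put $\epsilon_n=\exp(-k_n^{(1-\kappa)/2})$. This sequence is $n^{-o(1)}$, but it decays faster than every power of $1/\log n$.

**Lemma 3** *Let $t$ be a standard system with $r\sim c^dN_n$. Fix $0<c_1<c$, and let $k=\lfloor c_1k_n\rfloor$. For all $Q$ and all $\sigma=p/f_Q$ with $p\in\mathcal P_k$,*

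$$\|\sigma-\Pi\sigma\|_Q\le3\epsilon_n\|\sigma\|_Q.$$

*Proof* Normalize $\|\sigma\|_Q=1$, so that $[p]\le e^{Ck_n}$ by Lemma 1(i). Take $w=1$ for the power system and $w=f_0$ for the eigenfunction system. Apply Lemma 2 with $\epsilon=\epsilon_n$ and $R=\Lambda\rho$, where the constant $\Lambda\ge2$ is chosen below. Since $\kappa<1$, we have $\deg q=o(k_n)$.

On $[-\rho,\rho]^d$ we have $|q|\le e^{C\rho}$, so (7) gives $[q]\le e^{k_n}$. Fix $c_2\in(c_1,c)$ and put $l=\lfloor c_2k_n\rfloor$. Then $pq\in\mathcal P_l$ and $[pq]\le e^{Ck_n}$, with $C$ independent of $\Lambda$.

On $[-R,R]^d$, we have $|pq/w-\sigma|\le\epsilon_n|\sigma|$. Outside this cube, $|x|/\rho>\Lambda$, and so

$$|pq/w|+|\sigma|\le e^{Ck_n}e^{b|x|}(1+|x|/\rho)^l\le\Lambda^{-k_n}e^{Ck_n}e^{b|x|}(1+|x|/\rho)^{l+k_n}.$$

By (9), the last function has $L^2(P_Q)$ norm at most $e^{-k_n}$ once $\Lambda$ is large enough. Hence $\|pq/w-\sigma\|_Q\le2\epsilon_n$. For the power system, $pq$ is in the range of $\Pi$, and the proof is complete.

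For the eigenfunction system, take $\psi=\psi_{pq}$ from Lemma 1(iv), with degree $l$ and $M=1$. Let $\psi'$ be the component of $\psi$ orthogonal to $\phi_0,\dots,\phi_r$. Then $F(\psi-\psi')$ is in the range of $\Pi$, and

$$\|F\psi'\|_{L^2(f_0\mu)}\le\lambda_r^{1/2}\|\psi\|_2\le n^{(c_2-c)/2+o(1)}.$$

Lemma 1(iii), with $M>c$, gives the same bound for $\|F\psi'\|_Q$. Also, $\|F\psi-pq/f_0\|_Q\le n^{-1+o(1)}$. The sum of these two errors is less than $\epsilon_n$. □

Define $s_G=(f_G-f_Q)/f_Q$. It has mean zero under $P_Q$, and

$$\Pi s_G=(m(G)-m(Q))^{\mathrm T}\,\Sigma(Q)^{-1}\,(t-m(Q)).\tag{12}$$

Write $s_G=\sigma_G+\eta_G$, where $\sigma_G=T_k(f_G-f_Q)/f_Q$. Lemma 1(ii) gives $\|\eta_G\|_Q\le n^{-c_1/2+o(1)}$. By Lemma 3,

$$\|s_G-\Pi s_G\|_Q\le3\epsilon_n\|s_G\|_Q+n^{-c_1/2+o(1)}.\tag{13}$$

The first-step estimator satisfies $|m(\tilde Q)-m(Q)|\le2|\bar t-m(Q)|$. Combining (R1) with (11)–(13), we obtain, for every $0<c_1<c$,

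$$E_QH^2(f_{\tilde Q},f_Q)\le E_Q\|s_{\tilde Q}\|_Q^2\le n^{-\min(c_1,1)+o(1)}.\tag{14}$$

### A.6 Proof of Theorem 1

Fix $1<c_1<c$ and keep the notation above. Call a nonnegative random variable *negligible* if, for every $a>0$, it exceeds $(\log n)^{-a}$ with probability tending to zero uniformly in $Q$. Multiplication by a power of $\log n$ preserves this property. The symbol $\xi_n$ denotes negligible variables that do not depend on $G$ and may change from line to line. Put

$$z_G=\sqrt n\,\|s_G\|_Q,\qquad S(g)=\sum_i\{g(X_i)-E_Qg(X_i)\},\qquad L_n=(\log n)^d.$$

*The linear term.* Let $\sigma_1,\dots,\sigma_D$ be an orthonormal basis of $\{p/f_Q:p\in\mathcal P_k\}$ in $L^2(P_Q)$. Here $D=o(L_n)$. Lemma 3 gives

$$E_Q\sum_jS(\sigma_j-\Pi\sigma_j)^2\le9nD\epsilon_n^2.$$

By the Cauchy–Schwarz inequality, $|S(\sigma_G-\Pi\sigma_G)|\le\xi_n(1+z_G)$ for all $G$. For the remainder, expand $f_Q\eta_G$ in its Taylor series and apply (8) term by term:

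$$E_Q\sup_G|S(\eta_G-\Pi\eta_G)|\le C\sqrt n\sum_{|\beta|>k}\frac{b^{|\beta|}\|x^\beta/f_Q\|_Q}{\beta!}\le n^{(1-c_1)/2+o(1)}.$$

Consequently,

$$|S(s_G)-S(\Pi s_G)|\le\xi_n(1+z_G).\tag{15}$$

*The log-likelihood.* Put $\bar\sigma=(\sum_j\sigma_j^2)^{1/2}$. Lemma 1(i) gives $E_Q\bar\sigma(X)^4\le n^{o(1)}$. Hence the empirical Gram matrix of the $\sigma_j$ differs from the identity by a negligible amount in Frobenius norm. Also, $\max_i\bar\sigma(X_i)\le n^{3/10}$ with probability tending to one uniformly in $Q$.

By (8), the functions $\eta_G$ have a common envelope $\bar\eta$ with $n\|\bar\eta\|_Q^2\le n^{1-c_1+o(1)}$. Thus $\sum_i\bar\eta(X_i)^2$ is negligible. It follows that

$$\Big|\sum_is_G(X_i)^2-z_G^2\Big|\le\xi_n(1+z_G^2),\qquad\sup_{z_G\le n^{1/6}}\max_i|s_G(X_i)|\le\xi_n.$$

Expanding $\log(1+s_G)$ and using (15), we find that for $z_G\le n^{1/6}$,

$$U(G):=2\{\ell(Q)-\ell(G)\}=z_G^2-2S(\Pi s_G)+O(\xi_n(1+z_G^2)).\tag{16}$$

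*The moment criterion.* Write $\Sigma=\Sigma(Q)$, and put

$$Z=\sqrt n\,\Sigma^{-1/2}(\bar t-m(Q)),\quad v_G=\sqrt n\,\Sigma^{-1/2}(m(G)-m(Q)),\quad\Omega=\Sigma^{1/2}\Sigma(\tilde Q)^{-1}\Sigma^{1/2}.$$

By (R1) and the Cauchy–Schwarz inequality, $\|\Sigma(\tilde Q)-\Sigma\|\le n^{o(1)}\|s_{\tilde Q}\|_Q$. So $\|\Omega-I_r\|$ is negligible by (11) and (14). Since $E_Q|Z|^2=r=o(L_n)$, we may restrict attention to the event $|Z|^2\le L_n$.

By (12), $Z^{\mathrm T}v_G=S(\Pi s_G)$ and $|v_G|=\sqrt n\,\|\Pi s_G\|_Q\le z_G$. Using (13), we obtain

$$\begin{aligned}V(G):=W(G)-W(Q)&=v_G^{\mathrm T}\Omega v_G-2Z^{\mathrm T}\Omega v_G\\&=z_G^2-2S(\Pi s_G)+O(\xi_n(1+z_G^2)).\end{aligned}\tag{17}$$

*Comparison.* We have $2|S(\Pi s_G)|\le2\sqrt{L_n}\,z_G\le z_G^2/4+4L_n$. By (16) and (17), with probability tending to one uniformly in $Q$, all $G$ with $z_G\le n^{1/6}$ satisfy

$$|U(G)-V(G)|\le\xi_n(1+z_G^2),\qquad\min\{U(G),V(G)\}\ge z_G^2/2-5L_n.\tag{18}$$

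The functions $U$ and $V$ are convex and vanish at $Q$, and $z_G$ grows linearly along segments from $Q$. Therefore both functions are at least $n^{1/3}/2-5L_n$ when $z_G>n^{1/6}$.

It follows that all their minimizers satisfy $z_G^2\le10L_n$. Their minima lie in $[-5L_n,0]$ and differ by a negligible amount. In particular,

$$D_{\mathrm{MM}}(Q)=-\min V\le5L_n.\tag{19}$$

Now $D_{\mathrm{ML}}=U-\min U$ and $D_{\mathrm{MM}}=V-\min V$. If either is less than $n^{1/4}$ at $G$, then $z_G\le n^{1/6}$, and (18) gives $z_G^2\le2D_{\mathrm{MM}}(G)+10L_n$. The first inequality in (18) then proves (4).

Finally, let $G_1=\hat Q_{\mathrm{ML}}$ and $G_2=\hat Q_{\mathrm{MM}}$. By (4), $D_{\mathrm{MM}}(G_1)$ is negligible. Because $v_{G_2}$ minimizes a quadratic function over a convex set,

$$(v_{G_1}-v_{G_2})^{\mathrm T}\Omega\,(v_{G_1}-v_{G_2})\le D_{\mathrm{MM}}(G_1).$$

So $\sqrt n\,\|\Pi(s_{G_1}-s_{G_2})\|_Q$ is negligible. By (13) and $z_{G_j}^2\le10L_n$, the same is true of $\sqrt n\,\|s_{G_1}-s_{G_2}\|_Q$. This proves (5). □

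### A.7 Proof of Theorem 2

Adding moments cannot increase the deficiency, so we may assume $r\sim c^dN_n$ with $c>1$. Let $\mathcal E$ be the set of samples on which (4) holds, with $a=d+1$, for all the $G$ specified there. This set does not depend on $Q$. Define

$$h=1_{\mathcal E}\exp(\max\ell),\qquad g_Q(\bar t)=1\{D_{\mathrm{MM}}(Q)\le5L_n\}\exp\{-D_{\mathrm{MM}}(Q)/2\},$$

and let $\nu_Q=g_Q(\bar t)\,h\,\mu^n$.

The density of $P_Q^n$ is $\exp\{\max\ell-D_{\mathrm{ML}}(Q)/2\}$. On $\mathcal E\cap\{D_{\mathrm{MM}}(Q)\le5L_n\}$, its ratio to the density of $\nu_Q$ is $1+O(1/\log n)$, by (4). The complement of this event has $\nu_Q$-measure zero. Its $P_Q^n$-probability tends to zero uniformly, by Theorem 1 and (19). Hence $\sup_Q\|\nu_Q-P_Q^n\|_1\to0$.

The measure $h\mu^n$ is finite by (6). Let $K$ be the conditional distribution of the sample given $\bar t$ under this measure. Since $g_Q$ is a function of $\bar t$, the kernel $K$ carries the image of $\nu_Q$ under $\bar t$ back to $\nu_Q$. Markov kernels contract total variation, so

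$$\sup_Q\|K\mathcal L_Q(\bar t)-P_Q^n\|_1\le2\sup_Q\|\nu_Q-P_Q^n\|_1\to0.$$

This proves sufficiency. The equivalence with the normal experiment follows from Propositions 2 and 3. □

### A.8 Proof of Theorem 3

Fix $c<c_1<1$ and let $k=\lfloor c_1k_n\rfloor$. Since $\dim\mathcal P_k>r+1$, there is a nonzero $p\in\mathcal P_k$ for which the function $\psi=\psi_p$ of Lemma 1(iv) is orthogonal to $1,u_1,\dots,u_r$ in $L^2(\Theta)$. By Lemma 1(i) and (iv), we may rescale so that

$$\|\psi\|_1=1,\qquad\int|f_\psi|\,\mathrm d\mu\ge n^{-c_1/2-o(1)}.$$

For $0\le\tau\le1$, let $Q_\tau$ have density $|\psi|+\tau\psi$. These probability measures have the same generalized moments, and $|f_{Q_\tau}-f_{Q_0}|\le\tau f_{Q_0}$. Consequently,

$$(1-\tau)\Sigma(Q_0)\le\Sigma(Q_\tau)\le(1+\tau)\Sigma(Q_0).$$

For $\tau\le1/N_n$, the Kullback–Leibler divergence between the corresponding normal laws is $O(r\tau^2)=o(1)$. By Proposition 3, all the laws $\mathcal L_{Q_\tau}(\bar t)$ with $\tau\le1/N_n$ are within $o(1)$ of a single law in total variation.

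Take $J=\lceil\log n\rceil$ and $\tau_j=j/(JN_n)$, for $j=1,\dots,J$. The corresponding mixtures have pairwise squared Hellinger distances at least $n^{-c_1-o(1)}$. From the whole sample, maximum likelihood therefore identifies $j$ with error probability at most $J\exp(-n^{1-c_1-o(1)})=o(1)$.

From $\bar t$, any randomized rule has average success probability at most $1/J+o(1)$. But composing the first rule with a kernel from Definition 1 gives success probability at least $1-\Delta_n(t)-o(1)$. Hence $\Delta_n(t)\to1$.

Le Cam's two-point bound, applied to $\tau_1$ and $\tau_J$, gives $R_n(t)\ge n^{-c_1-o(1)}$. Let $c_1$ decrease to $c$. For the standard systems, the matching upper bound follows from (14), and the comparison with $e_r$ follows from Proposition 1. □

### A.9 Proof of Theorem 4

If $c>1$, then $P_Q^n(\max_iX_i>r)\le n\theta_+^{r+1}/(r+1)!\to0$. On the complementary event, a Vandermonde system recovers the frequencies of $0,\dots,r$ from $\bar t$. The frequencies are sufficient, so $\Delta_n(t)\to0$.

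Let $c<1$, and use the mean as the parameter $\theta$. Let $\psi$ be the Legendre polynomial of degree $r+1$ on $[\theta_-,\theta_+]$, scaled so that $\|\psi\|_1=1$. Define $Q_\tau$ as in Sect. A.8, and write the mass function of the mixture as $p_\tau=p_0+\tau p_\psi$. Then $|p_\psi|\le p_0$, all $p_\tau$ have the same first $r$ moments, and

$$e^{-\theta_+}\theta_-^x/x!\le p_\tau(x)\le\theta_+^x/x!.$$

Moreover,

$$\Big|\sum_x\binom x{r+1}p_\psi(x)\Big|=\frac{|\int\theta^{r+1}\psi\,\mathrm d\theta|}{(r+1)!}\ge\frac{e^{-Cr}}{r!},\qquad\sum_x\binom x{r+1}^2p_0(x)\le\frac{e^{Cr}}{r!}.$$

The Cauchy–Schwarz inequality gives $\sum_xp_\psi^2/p_0\ge n^{-c+o(1)}$. The squared Hellinger distance between $p_\tau$ and $p_{\tau'}$ is therefore at least $(\tau-\tau')^2n^{-c+o(1)}$.

Let $y_0,\dots,y_r$ be the Lagrange polynomials for the nodes $0,\dots,r$, and put $y=(y_1,\dots,y_r)^{\mathrm T}$. Observing $\bar t$ is equivalent to observing $\sum_iy(X_i)$. We have $y(0)=0$, and $y(j)$ is the $j$th unit vector for $1\le j\le r$. For integers $x>r$,

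$$|y_j(x)|=\binom xj\binom{x-j-1}{r-j}\le4^x.$$

Thus $y$ is integer valued. With $|v|_*=\sum_j|v_j|/\sqrt{p_0(j)}$,

$$\sum_x|y(x)|_*^2\,p_0(x)\le r+e^{Cr}\sum_{x>r}(16\theta_+)^x\frac{r!}{x!}=n^{o(1)}.\tag{20}$$

Let $\tau\le1/2$. Consider the sum of $y$ over $N=\lfloor(n-1)/4\rfloor$ observations, all from $p_0$ or all from $p_\tau$. Condition on which observations lie in $\{0,j\}$ and on the values of the others. The number equal to $j$ is then binomial, say with parameters $N'$ and $\pi$. A unit shift changes this law by at most $C\{(N'+1)\pi(1-\pi)\}^{-1/2}$ in total variation. Averaging over $N'$, a unit shift in coordinate $j$ changes the law of the sum by at most $C\{np_0(j)\}^{-1/2}$.

Now replace observations from $p_0$ by observations from $p_\tau$, one at a time. At each step, the sum $S$ of the other $n-1$ terms contains two independent groups of the kind just considered. For $|\varphi|\le1$, the function $\Phi(v)=E\varphi(v+S)$ therefore has second differences in coordinates $j,l$ bounded by $C/\{n\sqrt{p_0(j)p_0(l)}\}$. Summing along a monotone lattice path from $0$ to $v$ shows that $\Phi(v)$ differs from a fixed affine function by at most $C|v|_*^2/n$.

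The affine part has the same expectation under $p_0$ and $p_\tau$. Since $|p_\tau-p_0|\le\tau p_0$, summing over the replacements and using (20) gives

$$\mathrm{TV}\big(\mathcal L_{Q_\tau}(\bar t),\mathcal L_{Q_0}(\bar t)\big)\le\tau n^{o(1)}.$$

Take $\tau_j=jn^{-(1-c)/4}/J$, for $j=1,\dots,J$, where $J=\lceil\log n\rceil$. The laws of $\bar t$ are then within $o(1)$ of each other, while the pairwise squared Hellinger distances are at least $n^{-(1+c)/2-o(1)}$. The testing argument of Sect. A.8 gives $\Delta_n(t)\to1$. □

## References

Azaïs, J.-M., Gassiat, É., Mercadier, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. *ESAIM: Probability and Statistics*, *13*, 301–327.

Bally, V., Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*, *22*, 2442–2485.

Carrasco, M., Florens, J.-P. (2014). On the asymptotic efficiency of GMM. *Econometric Theory*, *30*, 372–406.

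Chen, J., Wu, Y. (2026). Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

Ghosal, S., van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *The Annals of Statistics*, *29*, 1233–1263.

Hansen, L. P. (1982). Large sample properties of generalized method of moments estimators. *Econometrica*, *50*, 1029–1054.

Huang, Z. (2015). *The generalized method of moments for mixture and mixed models*. PhD thesis, University of Waterloo.

Huang, Z., Marriott, P. (2016). Parameterizing mixture models with generalized moments. *Annals of the Institute of Statistical Mathematics*, *68*, 269–297.

Ivanov, K. G., Totik, V. (1990). Fast decreasing polynomials. *Constructive Approximation*, *6*, 1–20.

Katsevich, A., Bandeira, A. S. (2023). Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Communications on Pure and Applied Mathematics*, *76*, 788–842.

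Le Cam, L. (1964). Sufficiency and approximate sufficiency. *The Annals of Mathematical Statistics*, *35*, 1419–1455.

Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *The Annals of Statistics*, *17*, 722–740.

Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *The Annals of Statistics*, *24*, 2399–2430.

Pearson, K. (1894). Contributions to the mathematical theory of evolution. *Philosophical Transactions of the Royal Society of London A*, *185*, 71–110.

Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *The Annals of Statistics*, *48*, 1981–2007.

Zhang, Y. (2026). Fast computation and theoretical guarantees for the NPMLE in exponential family mixtures. arXiv:2604.19725.

Zhang, Y., Volgushev, S. (2025). On a surprising behavior of the likelihood ratio test in non-parametric mixture models. arXiv:2509.05610.
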